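# Range-only distributed acquisition and station-keeping of a planar satellite constellation: the role of the closing link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether $N$ satellites can be held in a common circular orbit by feeding back only the lengths of their links and the rates of those lengths. For planar two-body dynamics, we characterize the link graphs on which a smooth, time-invariant controller of this kind can achieve local exponential stability, up to a common rotation. The condition involves two sums around the cycles of the graph. A ring whose gaps are below $180^\circ$ satisfies it, and no tree does. Whenever a centralized controller exists, so does one with a single state per link, no communication, and thrust along the links only. On a tree with fixed total angular momentum, the same law with equal and opposite forces is still locally asymptotically stable. For almost all nearby initial states, eccentricity then decays like $t^{-1/2}$, or like $t^{-1/4}$ if every link spans the angle $\arccos(-1/5)$, and propellant use is unbounded. Finally, for $N\ge4$, we prove that the law acquires an equally spaced constellation from an ordered cluster sufficiently close to the desired orbit, provided the cluster is spread slowly and the ring is then closed.

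## I. INTRODUCTION

Satellites launched together must first be spread around their orbit (*acquisition*) and then held in their slots (*station-keeping*). Sin, Yin and Arcak [1] treat both tasks with a distributed, passivity-based law, motivated in part by planets that have no ground stations. Their links form a path, since the first and last satellites are not connected. Each satellite must nevertheless know its own radius, radial velocity and angular velocity, which are hard to obtain in that setting.

In this paper, we ask whether the links alone can do the job. We allow only inter-satellite ranges and range rates as feedback. The link omitted in [1] then becomes decisive. A path cannot detect, to first order, a wave of eccentricity that travels along it. The wave does not fit around a ring, so the closing link exposes it.

For agents without orbital dynamics, distance-based formation control is built on rigid graphs, which need at least $2N-3$ links in the plane [2], [3]. Range-only orbit determination is studied in [4]. The closest work on control concerns tethered rings. Breakwell [5] considers active control of cable length. Beletsky and Levin [6] obtain stability with a sufficiently small tension that does not increase with distance. We borrow their negative stiffness, although a force that depends only on distance is conservative and cannot give convergence. To our knowledge, a necessary and sufficient condition for arbitrary graphs and the nonlinear decay laws for trees are new.

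All of our results are for planar, unperturbed motion. Theorem 1 characterizes local exponential stabilizability by smooth, time-invariant controllers and shows that decentralization does not restrict it. Theorem 2 gives the exact local decay rate of our law on trees. Theorem 3 treats slow acquisition from a nearly circular, ordered cluster. As in [1], we compose a Lyapunov function from satellite and link storage functions. Ours are individually indefinite, and they involve the differentiated dynamics, as in Krasovskii passivity [7].

### A. Preliminaries

We use three standard results.

**(P1)** An equilibrium of a $C^1$ vector field is locally exponentially stable if and only if its Jacobian is Hurwitz [8].

**(P2)** Let $0$ be a simple eigenvalue of $\mathcal A$, with left and right eigenvectors satisfying $v_L^\top v_R=1$. The corresponding eigenvalue of $\mathcal A+\sigma\mathcal A_1$ is $\sigma v_L^\top\mathcal A_1v_R+O(\sigma^2)$.

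**(P3)** Suppose the Jacobian of a smooth system has a simple pair of eigenvalues $\pm\mathrm i\omega\neq0$, and all others have negative real part. Then there is a two-dimensional center manifold of any prescribed finite smoothness, with a complex coordinate $z$ in which

$$\dot z=z\,\Phi(|z|^2)+O(|z|^7),\qquad \Phi(0)=\mathrm i\omega,\tag{1}$$

where $\Phi$ is a polynomial. The construction depends smoothly on parameters. If (1) is asymptotically stable, so is the full system, and each nearby solution approaches a solution of (1) exponentially. Those that approach $z\equiv0$ in this way form the strong stable manifold, of codimension two [9], [10].

Critical cases of this type were used for a single tethered satellite in [11].

## II. SYSTEM DYNAMICS

### A. Satellite Model

We use the planar model of [1] with $N\ge2$ identical satellites. In units where the satellite mass, the desired radius and the desired angular velocity all equal one,

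$$\ddot r_i-r_i\omega_i^2+r_i^{-2}=u_{r,i},\qquad r_i\dot\omega_i+2\dot r_i\omega_i=u_{\theta,i},\qquad\dot\theta_i=\omega_i.\tag{2}$$

The *desired constellation* is $r_i=1$, $\theta_i=t+\phi_i$, with distinct slots $\phi_i$. Ranges cannot detect a common rotation, so throughout the paper we identify states that differ by one. The desired constellation is then an equilibrium.

We write $h_i=r_i^2\omega_i$ and $H=\sum_ih_i$ for the angular momenta, $E$ for the total orbital energy, and $\varepsilon_i$ for the osculating eccentricities.

With $x_i=r_i-1$ and $y_i=\theta_i-t-\phi_i$, the linearization of (2) is the Hill–Clohessy–Wiltshire system

$$\ddot x_i=3x_i+2\dot y_i+u_{r,i},\qquad\ddot y_i=-2\dot x_i+u_{\theta,i}.\tag{3}$$

We set $q_i=(x_i,y_i)$ and $q=(x,y)$. The linear part of $H-N$ is $\delta H=\sum_i(2x_i+\dot y_i)$.

### B. Interconnections

The links form a simple graph $G$ with maximum degree $\Delta$. No link joins antipodal slots, since it would pass through the planet. We orient link $l=(i,j)$ so that slot $j$ leads slot $i$ by an angle $2\gamma_l\in(0,\pi)$.

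The link has range $\rho_l$, desired range $d_l=2\sin\gamma_l$, and error $e_l=\rho_l-d_l$. To first order,

$$e_l=(x_i+x_j)\sin\gamma_l+(y_j-y_i)\cos\gamma_l,\tag{4}$$

which we write as $e=Rq$. Since $e_l^2\le2|q_i|^2+2|q_j|^2$, we have $\|R\|^2\le2\Delta$.

For a cycle $C$, let $o_l=\pm1$ according to whether $C$ follows or opposes link $l$. Define

$$\beta_l=\arctan\left(\tfrac12\tan\gamma_l\right),\qquad A(C)=\sum_{l\in C}o_l\tan\gamma_l,\qquad B(C)=\sum_{l\in C}o_l\beta_l .$$

We call a solution of (3) *hidden* if $u\equiv0$ and $Rq\equiv0$.

**Lemma 1.** *If $G$ is connected, the hidden solutions are spanned, up to a common rotation, by:*

1. *a common change of radius, which exists if and only if $A(C)=0$ for every cycle;*
2. *an eccentricity wave of frequency one, with arbitrary amplitude and phase, which exists if and only if $B(C)\in\pi\mathbb Z$ for every cycle.*

*Proof.* The unforced solutions of (3) are

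$$x_i=\bar x_i-\operatorname{Re}(z_ie^{\mathrm it}),\qquad y_i=\bar y_i-\tfrac32\bar x_it-\operatorname{Re}(2\mathrm iz_ie^{\mathrm it}),$$

with constants $\bar x_i,\bar y_i\in\mathbb R$ and $z_i\in\mathbb C$. The secular, constant and oscillating parts of (4) vanish exactly when

$$\bar x_j=\bar x_i,\qquad\bar y_j-\bar y_i=-2\bar x_i\tan\gamma_l,\qquad z_j=e^{2\mathrm i\beta_l}z_i.\tag{5}$$

These equations can be solved along a spanning tree from arbitrary values at one satellite. For nonzero $\bar x_i$ and nonzero $z_i$, respectively, the solution is consistent on the other links exactly under the stated conditions. ∎

The second condition says that the gain graph with gains $e^{2\mathrm i\beta_l}$ is balanced, in the sense of [12].

## III. CONTROL STRATEGY

**Definition 1.** A *range-only controller* is a finite-dimensional system

$$\dot\chi=f_1(\chi,e,\dot e),\qquad u=\mathcal B(X)f_2(\chi,e,\dot e),$$

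where $f_1,f_2,\mathcal B$ are $C^1$ and $f_1,f_2$ vanish at the origin. The matrix $\mathcal B$ depends on the constellation state $X$ and describes where the thrusters point.

Such a controller may be centralized and may thrust in any direction. We will need only forces along the links. If link $l$ pushes its two ends apart with force $F_l$, then

$$u_i=\sum_lF_l\,\nabla_{\vec r_i}\rho_l,\qquad\dot H=0,\qquad\dot E=F^\top\dot\rho.\tag{6}$$

To first order, $u=R^\top F$.

### A. Passive Links

Springs and dampers cannot make the constellation converge, on any graph. The reason is the classical instability of a solid ring [13].

Suppose each link has a storage function $W_l\ge0$ that vanishes at equilibrium and satisfies $\dot W_l\le-F_l\dot\rho_l$. Then $E+\sum_lW_l$ cannot increase. Translate the desired positions $\vec r_i$ by a small vector $v\ne0$ orthogonal to $\sum_i\vec r_i$. Give them the velocities of a rigid rotation about the planet with $H=N$. All ranges and range rates have their desired values, but

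$$E=\frac{N}{2(1+|v|^2)}-\sum_i\frac1{|\vec r_i+v|}=-\frac N2-\frac32\sum_i(v\cdot\vec r_i)^2+O(|v|^3)<-\frac N2 .$$

This solution cannot converge to the desired constellation, whose energy is $-N/2$.

### B. Link Feedback Control

We propose the following subsystem for each link:

$$\dot w_l=-pw_l+\dot\rho_l,\qquad F_l=ke_l+bg_l,\qquad g_l=2pw_l-\dot\rho_l.\tag{7}$$

Each end can run (7) from its own range measurement. The transfer function from $e_l$ to $F_l$ is

$$K(s)=k+bs\,\frac{p-s}{p+s}.$$

Below frequency $p$, the link acts as a negative spring and a negative damper. This suits the slow drift, in which a forward push makes a satellite fall behind. Above frequency $p$, the link dissipates energy, which suits the eccentricity oscillations.

Throughout, the gains $k,b,p>0$ satisfy

$$m(m+3)<4p^2,\qquad\text{where } m=p^2+2\Delta\kappa,\quad\kappa=k+bp.\tag{8}$$

This condition does not involve $N$ or the slots. It holds for any $p<1$ when $k$ and $b$ are small, and it implies $p^2<m<1$.

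### C. Angular Momentum Trim

Equal and opposite forces conserve $H$, so they cannot correct the common radius. We therefore let the leading satellite of one link $l_0$ apply $(1+\sigma)F_{l_0}$ in place of $F_{l_0}$. We call $\sigma$ the *trim*. To first order,

$$\frac{d}{dt}\delta H=\sigma F_{l_0}\cos\gamma_{l_0}.\tag{9}$$

Deliberate mismatches between the ends of a link are used to move rigid formations in [14].

## IV. STABILITY ANALYSIS

We first analyze the untrimmed linearization through storage functions. We then treat the nonlinear system on graphs with cycles, on trees, and during acquisition.

### A. Storage Functions

Consider (3), (4), (7) with $u=R^\top F$. For satellite $i$, we propose

$$S_i=\tfrac12\left(|\ddot q_i|^2-3\dot x_i^2\right)-\tfrac{p^2}2\left(|\dot q_i|^2-3x_i^2\right).$$

By (3), the derivative of $\frac12(|\dot q_i|^2-3x_i^2)$ is $u_i^\top\dot q_i$. Applying the same identity to the differentiated equations gives

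$$\dot S_i=\dot u_i^\top\ddot q_i-p^2u_i^\top\dot q_i .$$

For link $l$, we propose

$$T_l=\tfrac12\left(kp^2e_l^2+bp\,g_l^2-\kappa\dot e_l^2\right).$$

From (7), $\dot e=pw+\dot w$ and $g=pw-\dot w$. Hence $\ddot e+pg=p\dot e-\dot g=\ddot w+p^2w$, and

$$\dot T_l+\dot F_l\ddot e_l-p^2F_l\dot e_l=b(\dot g_l-p\dot e_l)(\ddot e_l+pg_l)=-b(\ddot w_l+p^2w_l)^2 .$$

The supply rates cancel in the sum because $u=R^\top F$ and $e=Rq$. After substituting (3) for $\ddot q$, the function $V=\sum_iS_i+\sum_lT_l$ is a quadratic form in the closed-loop state, and

$$\dot V=-b\,|\ddot w+p^2w|^2.\tag{10}$$

**Lemma 2.** *If $G$ is connected, $V$ is positive definite.*

*Proof.* Let $\alpha=(3x+2\dot y,\,-2\dot x)=\ddot q-R^\top F$. The Cauchy–Schwarz inequality gives

$$kp^2|e|^2+bp|g|^2\ge\frac{p^2}\kappa|F|^2,\qquad|\alpha|^2\le\frac m{p^2}\left(|\ddot q|^2+\frac{p^2}\kappa|F|^2\right).$$

Together with $|\dot e|^2\le2\Delta|\dot q|^2$, these yield

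$$2V\ge\frac{p^2}m\left(|3x+2\dot y|^2+4|\dot x|^2\right)-3|\dot x|^2-m|\dot q|^2+3p^2|x|^2 .$$

The coefficient of $|\dot x|^2$ is $c_0=4p^2/m-3-m$, which is positive by (8). The remaining form in each pair $(x_i,\dot y_i)$ has a positive leading entry and determinant $3p^2c_0$. Thus $V\ge0$, and $V=0$ forces $x=0$ and $\dot q=0$.

In that case $2V=|\ddot q|^2+kp^2|e|^2+bp|g|^2$, so $e=g=w=0$. By (4) and connectedness, $y$ is a common rotation. ∎

**Lemma 3.** *Let $G$ be connected. The untrimmed linearization has a simple eigenvalue $0$, with left eigenvector $\delta H$. It has a simple pair $\pm\mathrm i$ if the wave of Lemma 1 exists. All other eigenvalues have negative real part.*

*Proof.* By Lemma 2 and (10), no eigenvalue has positive real part, and those on the imaginary axis are semisimple.

Take a nonzero sinusoidal solution of frequency $\nu>0$. Along it, $V$ is a positive constant, so $\ddot w+p^2w\equiv0$. We can rewrite $V$ as

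$$2V=(|\ddot q|^2-p^2|\dot q|^2)-3(|\dot x|^2-p^2|x|^2)-k(|\dot e|^2-p^2|e|^2)-4bp^2w^\top\dot w .$$

If $\nu=p$, each of these four terms has zero mean, which is impossible. Hence $w\equiv0$, and so $e\equiv0$ and $F\equiv0$. The solution is therefore the hidden wave. Conversely, that wave solves the closed loop.

Now take a vector in the kernel. It has $\dot x=0$, $\dot y=\Omega\mathbf 1$ for some $\Omega$, $w=0$, and

$$(3x+2\Omega\mathbf 1,\ 0)=-kR^\top e.\tag{11}$$

Suppose $\delta H=0$, so that the entries of $x$ have mean $-\Omega/2$. The inner product of (11) with $q$ gives

$$3|x|^2+k|e|^2=N\Omega^2,$$

and therefore $k|e|^2\le N\Omega^2/4$. The entries of $3x+2\Omega\mathbf 1$ have mean $\Omega/2$, so (11) also gives

$$N\Omega^2/4\le2\Delta k^2|e|^2\le2\Delta k\cdot N\Omega^2/4 .$$

Since $2\Delta k<m<1$, we get $\Omega=0$. Then $x=0$ and $e=0$, and the vector is zero. The kernel thus has dimension at most one. Its dimension is exactly one because $\delta H$ is conserved. ∎

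### B. Station-Keeping

**Theorem 1.** *Let the gains satisfy (8). For the nonlinear system (2), the following are equivalent.*

*(a) Some range-only controller makes the desired constellation locally exponentially stable.*

*(b) $G$ is connected, some cycle has $A(C)\neq0$, and some cycle has $B(C)\notin\pi\mathbb Z$.*

*(c) For a suitable link $l_0$ and every sufficiently small nonzero trim of a suitable sign, the law (7) makes the desired constellation locally exponentially stable.*

*Proof.* Clearly (c) implies (a).

Suppose (b) fails. Then there is a hidden solution that does not decay. It is either the rotation of one component of $G$ or a solution from Lemma 1. Together with $\chi=0$, it solves the linearized closed loop of every range-only controller, because $f_2$ vanishes at equilibrium. By (P1), (a) fails.

Suppose (b) holds. By Lemma 3, the only eigenvalue outside the open left half-plane is the simple eigenvalue $0$. Normalize its eigenvector by $\delta H=1$, and let $F^*=ke^*$ be its link forces.

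If $F^*=0$, the eigenvector is a hidden solution, contradicting Lemma 1. We can therefore choose $l_0$ with $F^*_{l_0}\ne0$. By (9) and (P2), the trim moves the zero eigenvalue to

$$\sigma F^*_{l_0}\cos\gamma_{l_0}+O(\sigma^2).$$

For small $\sigma$ with $\sigma F^*_{l_0}<0$, the Jacobian is Hurwitz, and (c) follows from (P1). ∎

**Corollary 1.** *Condition (b) fails for every graph with fewer than $N$ links. It holds:*

1. *for the ring joining consecutive slots, if all gaps are less than $\pi$;*
2. *for every connected graph containing a triangle;*
3. *for almost every choice of slots, if $G$ is connected and is not a tree.*

*Proof.* A connected graph with a cycle has at least $N$ links.

On the ring, every $o_l=1$, $\sum_l\gamma_l=\pi$, and $0<\beta_l<\gamma_l$. Thus $A>0$ and $0<B<\pi$.

For any cycle, put $t_l=o_l\tan\gamma_l$. Then $A=\sum_lt_l$, and $B\in\pi\mathbb Z$ exactly when $\operatorname{Im}\prod_l(2+\mathrm it_l)=0$. On a triangle, $\sum_lo_l\gamma_l\in\pi\mathbb Z$ gives $t_1+t_2+t_3=t_1t_2t_3\neq0$. The imaginary part is then $4\sum_lt_l-\prod_lt_l=3t_1t_2t_3\neq0$.

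On a longer cycle, both quantities are rational functions of the $e^{\mathrm i\phi_i}$. Neither vanishes identically, since merging consecutive slots reduces the cycle to a triangle. ∎

For the equally spaced ring, we can find the sign of the trim. Equation (11) is solved by $x=\bar x\mathbf 1$, $y=0$ and $2\Omega=-(3+4k\sin^2\frac\pi N)\bar x$. This gives

$$F_l=2k\bar x\sin\tfrac\pi N,\qquad\delta H=\tfrac12N\bar x\left(1-4k\sin^2\tfrac\pi N\right).$$

Since $4k<1$, every $F_l^*$ is positive. Any link may therefore be trimmed, with $\sigma<0$.

### C. Convergence Without the Closing Link

On a tree, stability is decided by nonlinear terms. We begin by computing how much of the hidden wave appears in the ranges at higher order.

Choose phases $\vartheta_i$ with $\vartheta_j-\vartheta_i=2\beta_l$ on every link. For small $z\in\mathbb C$, place satellite $i$ on the Kepler orbit with unit semimajor axis and mean longitude $t+\phi_i$, whose eccentricity and mean anomaly satisfy $\varepsilon_ie^{\mathrm iM_i}=e^{\mathrm i\vartheta_i}z$. We call this the *free family*. It solves (2) with $u=0$ and $\dot z=\mathrm iz$, and it is tangent to the hidden wave.

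**Lemma 4.** *Put $\tau=\tan\beta_l$ and $\zeta=ze^{\mathrm i(\vartheta_i+\vartheta_j)/2}\cos\beta_l$. On the free family,*

$$\frac{e_l}{d_l}=\frac{3-8\tau^2}{32}\,\zeta^2+\frac{3-13\tau^2}{24}\,\zeta^3+\cdots,\tag{12}$$

*where the omitted terms contain a factor $\bar z$ or $z^4$. The first coefficient vanishes exactly when $\cos2\gamma_l=-1/5$, and the second is then nonzero.*

*Proof.* For mean longitude $\lambda$ and $Z=\varepsilon e^{\mathrm iM}$, the classical elliptic expansions [15] give

$$re^{\mathrm i\theta}=e^{\mathrm i\lambda}\left(1+\tfrac12Z+\tfrac38Z^2+\tfrac13Z^3+\cdots\right),$$

$$re^{-\mathrm i\theta}=e^{-\mathrm i\lambda}\left(1-\tfrac32Z+\tfrac18Z^2+\tfrac1{24}Z^3+\cdots\right).$$

Relative to their averages, the two ends of the link have mean longitudes $\pm\gamma_l$ and mean anomalies $\pm\beta_l$. Taking the difference between the ends multiplies the term of degree $a$ by $2\mathrm i\sin(\gamma_l+a\beta_l)$ in the first series, and by $-2\mathrm i\sin(\gamma_l-a\beta_l)$ in the second.

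The product of the two differences is $\rho_l^2$. Using $\tan\gamma_l=2\tau$, we obtain

$$\frac{\rho_l^2}{d_l^2}=\left(1+\tfrac34\zeta+\tfrac{3(2-\tau^2)}8\zeta^2+\tfrac{5-7\tau^2}6\zeta^3\right)\left(1-\tfrac34\zeta-\tfrac{\tau^2}8\zeta^2-\tfrac{1+5\tau^2}{48}\zeta^3\right)+\cdots.$$

Expanding and taking the square root gives (12). Finally, $\tau^2=3/8$ means $\tan^2\gamma_l=3/2$, that is, $\cos2\gamma_l=-1/5$. ∎

The wave thus appears at twice or three times the orbital frequency, where the links dissipate energy.

**Theorem 2.** *Let $G$ be a tree, let $\sigma=0$, and let the gains satisfy (8). Set $n=3$ if $\cos2\gamma_l=-1/5$ for every link, and $n=2$ otherwise.*

*On the invariant set $H=N$, the desired constellation is locally asymptotically stable under (2), (6), (7). Moreover, there is $\ell>0$ such that every nearby solution in this set, outside the strong stable manifold of codimension two, satisfies*

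$$\varepsilon_i(t)\sim\big((2n-2)\,\ell\,t\big)^{-1/(2n-2)}\qquad\text{as }t\to\infty,\quad i=1,\dots,N.$$

*Along these solutions, the total impulse $\int_0^t|u|$ is bounded above and below, for large $t$, by positive multiples of $\log t$ if $n=2$ and of $t^{1/4}$ if $n=3$.*

*Proof.* By Lemmas 1 and 3, (P3) applies on $H=N$, and the center manifold is tangent to the hidden wave. Scale its coordinate $z$ to agree to first order with that of the free family. Then $\varepsilon_i=|z|+O(|z|^2)$, while $e$ and $h_i-1$ are $O(|z|^2)$.

For a function $f$ on the manifold, let $f_{aa'}$ be its Taylor coefficient of $z^a\bar z^{a'}$. By (1), through degree six, differentiation in time multiplies this monomial by $\mathrm i(a-a')$ and adds terms of higher degree with the same $a-a'$. Apply this to (7), one degree at a time. If $e$ has no terms of degree below $a+a'$, then neither do $w$ and $F$, and

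$$F_{aa'}=K\big(\mathrm i(a-a')\big)\,e_{aa'}.\tag{13}$$

Since $p<1$, we also have

$$\nu\operatorname{Im}K(\mathrm i\nu)=b\nu^2\,\frac{p^2-\nu^2}{p^2+\nu^2}<0\qquad\text{for every integer }\nu\neq0.\tag{14}$$

*Step 1: the lowest degree in $e$ is $n$.* The derivative $\dot h_i=r_iu_{\theta,i}$ has no $|z|^2$ term. Thus the tangential components of $R^\top F_{11}$ vanish. At a leaf of the tree, this component is $\pm\cos\gamma_l$ times the entry of $F_{11}$ for its only link. Removing leaves one at a time gives $F_{11}=0$, and so $e_{11}=0$ by (13). The same argument shows that $R^\top$ is injective.

Next consider pure powers of $z$. Setting $\bar z=0$ commutes with products and with time differentiation. Although $y$ is defined only up to a common rotation, $\dot y$ is well defined, and we set $y_{a0}=(\dot y)_{a0}/(\mathrm ia)$. This agrees with the coefficients of the differences $y_j-y_i$.

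For $a=2,3$, the coefficient of $z^a$ in (2) and in the range formula gives

$$L_aq_{a0}=\mathcal N_a+u_{a0},\qquad e_{a0}=Rq_{a0}+\mathcal M_a,\qquad L_a=\begin{bmatrix}-(a^2+3)I&-2\mathrm iaI\\2\mathrm iaI&-a^2I\end{bmatrix}.$$

Here $\mathcal N_a$ and $\mathcal M_a$ depend only on $q_{10},\dots,q_{a-1,0}$. The matrix $L_a$ is Hermitian. It is invertible because its block for each satellite has determinant $a^2(a^2-1)$.

The free family satisfies the same equations, with $u=0$ and the same $q_{10}$. Suppose $e$ has no terms of degree below $a$. Then neither does $u$, so the two families share $q_{10},\dots,q_{a-1,0}$. Also, $u_{a0}=K(\mathrm ia)R^\top e_{a0}$ by (13). Subtracting the equations of the two families gives

$$\left(I-K(\mathrm ia)\,RL_a^{-1}R^\top\right)e_{a0}=e^{\rm free}_{a0}.\tag{15}$$

The matrix on the left is invertible, since $RL_a^{-1}R^\top$ is Hermitian and $K(\mathrm ia)$ is not real.

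If $n=2$, Lemma 4 and (15) give $e_{20}\ne0$. If $n=3$, they give $e_{20}=0$, so $e$ has no quadratic terms. Then (15) applies with $a=3$ and gives $e_{30}\neq0$.

*Step 2: energy balance.* The quantities $h_i-1$ are $O(|z|^2)$ and sum to zero. Therefore

$$E=-\sum_i\frac{1-\varepsilon_i^2}{2h_i^2}=-\frac N2+\frac N2|z|^2+O(|z|^3).$$

Compare the terms with $a=a'$, through degree $2n$, in the exact identity $\dot E=F^\top\dot e$. On the left, they are $(N+O(|z|^2))\,|z|^2\operatorname{Re}\Phi(|z|^2)$. On the right, by (13), the only such term is $-N\ell|z|^{2n}$, where

$$\ell=-\frac1N\sum_{a+a'=n}(a-a')\operatorname{Im}K\big(\mathrm i(a-a')\big)\,|e_{aa'}|^2 .$$

Step 1 and (14) show that $\ell>0$. It follows from (1) that

$$\frac d{dt}|z|=-\ell|z|^{2n-1}+O(|z|^{2n}).\tag{16}$$

Hence (1) is asymptotically stable, and $|z|^{-(2n-2)}\sim(2n-2)\ell t$ along its nonzero solutions. By (P3), stability and the stated eccentricity law carry over to the full system.

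*Step 3: impulse.* Since $R^\top$ is injective, the leading part of $u$ is a nonzero homogeneous polynomial of degree $n$ in $(z,\bar z)$. The rate of $\arg z$ tends to one, and $|z|$ changes by a factor $1+o(1)$ per revolution. Thus $\int_0^t|u|$ has the order of $\int_0^t|z|^n$. The latter integrand decays like $t^{-1}$ for $n=2$ and like $t^{-3/4}$ for $n=3$. ∎

### D. Acquisition

By a *cluster* we mean a circular constellation of unit radius, with $w=0$, whose slots satisfy $0<\phi_{i+1}-\phi_i\le2\pi/N$ for $i=1,\dots,N-1$. These gaps may be arbitrarily small. Let $d_l^0$ be the corresponding ranges.

For $0\le t\le t_f$, we use the untrimmed law (7) on the path of [1], with

$$d_l(t)=d_l^0+\left(2\sin\tfrac\pi N-d_l^0\right)\frac t{t_f}.\tag{17}$$

At time $t_f$, we freeze the desired ranges and add the link $(N,1)$, with desired range $2\sin\frac\pi N$ and zero filter state. We also switch on a fixed, small trim $\sigma<0$, as provided by Theorem 1.

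**Theorem 3.** *Let $N\ge4$, and let (8) hold with $\Delta=2$. For every cluster and every $u_{\max}>0$, there are $\delta,t_0>0$ with the following property. If $t_f\ge t_0$ and the initial state is within $\delta$ of the cluster, then no satellites collide, $|u_i|\le u_{\max}$ at all times, and after $t_f$ the state converges exponentially to the equally spaced constellation of unit radius.*

*Proof.* Let $\eta=(d,H)$, where $d$ lies on the segment (17) and $H$ lies in a small closed interval around $N$. For frozen $\eta$, the path has a circular equilibrium with radius $(H/N)^2$, ranges $d$, and $w=0$. Let $Y$ be the deviation from this equilibrium, in coordinates on the level set of $H$.

Rescale units so that this radius is one. If the interval is small enough, (8) still holds. Each gap also remains below $\arccos(-1/5)$, because $2\pi/N\le\pi/2$. Thus Theorem 2 applies with $n=2$ for every $\eta$.

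We claim that this stability is uniform in $\eta$. Near any parameter value, (P3) and (16) give coordinates $(z,\xi)$, with center manifold $\xi=0$, in which

$$\dot z=\mathrm i\omega_\eta z+c_\eta z|z|^2+O\big(|z|^4+|\xi|(|z|+|\xi|)\big),\qquad\dot\xi=\mathcal A_\eta\xi+O\big(|\xi|(|z|+|\xi|)\big).$$

Here $\omega_\eta$ is real, $\operatorname{Re}c_\eta<0$, $\mathcal A_\eta$ is Hurwitz, and the bounds are locally uniform in $\eta$.

Let $P$ be a Lyapunov matrix for $\mathcal A_\eta$ at the chosen parameter value, and put $W=|z|+(\xi^\top P\xi)^{1/2}$. For small $W$ and all nearby $\eta$, the upper right derivative of $W$ is at most $-cW^3$, with a fixed $c>0$. Finitely many such neighborhoods cover the parameter set, which proves the claim.

Consequently, for any small $\delta_0>0$ there are $\delta_1\in(0,\delta_0]$ and $t_1>0$, independent of $\eta$, such that frozen solutions with $|Y(0)|\le\delta_1$ satisfy

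$$|Y(t)|\le\delta_0/2\quad\text{for all }t\ge0,\qquad|Y(t_1)|\le\delta_1/2 .$$

During the ramp, $H$ is conserved and $\dot d=O(1/t_f)$. By Grönwall's inequality, over any interval of length $t_1$, the actual deviation differs by $O(1/t_f)$ from the frozen one with the same initial data. Choose $t_0$ so that this difference is at most $\delta_1/2$, and choose $\delta$ so that $|Y(0)|\le\delta_1$. Induction over successive intervals gives $|Y|\le\delta_0$ on $[0,t_f]$.

At time $t_f$, the state is within $O(\delta_0+\delta)$ of the equally spaced constellation. For small $\delta_0$ and $\delta$, it lies in the region of exponential convergence given by Theorem 1 and Corollary 1.

At all times, the state is within $O(\delta_0+\delta)$ of a thrust-free configuration whose slots are uniformly separated. Decreasing $\delta_0$ and $\delta$ gives the thrust bound and excludes collisions. ∎

## V. EXAMPLE

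We take the mission of [1], with $N=10$ satellites of mass 100 kg in areostationary orbit. The radius is 20428.2 km and the angular velocity is $7.088\times10^{-5}$ rad/s. Both the path and the ring have $\Delta=2$.

We choose

$$p=\tfrac23,\qquad k=\tfrac1{144},\qquad b=\tfrac1{96}.$$

Then $m=1/2$, and (8) reads $7/4<16/9$. In physical units, $k$ is 3.5 µN per kilometer of range error, and $b$ is 74 µN per m/s of range rate. The same gains satisfy (8) on a path or ring of any size.

## VI. RESULTS

The following values come from the formulas above, and no simulation is involved.

Each link has $\gamma_l=18^\circ$ and $\beta_l=9.228^\circ$. Around the ring, $A=3.249$ and $B=92.28^\circ$. The hidden wave therefore returns to its starting satellite with a phase shift of $2B=184.6^\circ$, almost exactly reversed. For equal spacing, this shift tends to $180^\circ$ as $N\to\infty$.

Consider the free family with eccentricity $\varepsilon$. By (12), each range on the path oscillates with amplitude $2144\,\varepsilon^2$ km, to leading order. By (4) and (5), the closing range oscillates with amplitude $2\varepsilon|\sin B|\sqrt{1+3\cos^2\gamma_l}$ times the orbital radius. For $\varepsilon=6.8\times10^{-4}$, we obtain:

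| Quantity | Leading-order amplitude |
|---|---|
| Radial motion of each satellite | 14 km |
| Along-track motion of each satellite | 28 km |
| Range on each of the nine path links | 1 m |
| Range on the closing link | 53 km |

The nine path links barely register this motion, and the untrimmed law removes it only at the rate $t^{-1/2}$. The tenth link detects it at first order. With that link and the trim, local convergence is exponential and the total impulse is finite.

## VII. CONCLUSION

For a planar, circular constellation, two cycle sums decide whether smooth, time-invariant range feedback can achieve local exponential stability. For equal spacing with $N\ge3$, the minimum number of links is exactly $N$, and the ring attains it. Whenever such stabilization is possible, it can be done with one filter state per link, thrust along the links, and a single trimmed force. On a tree with fixed angular momentum, the untrimmed law still converges locally through higher harmonics of the Kepler motion, at the algebraic rates we computed.

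We have not quantified the regions of attraction, the admissible size of the trim, or the ramp time in Theorem 3. Perturbing forces and motion normal to the orbital plane are also outside our analysis. The latter does not affect any range to first order, so it will require a nonlinear argument on every graph.
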